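\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\dimA}{\mathtt{p}}
\newcommand{\vA}{\mathtt{v}}
\newcommand{\gm}{\mathtt{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\diamondsuit}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Concentration for smooth random fields without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
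This note gives a short, self-contained proof of the Belomestny--Spokoiny inequality for the supremum of a smooth random field. Generic chaining is replaced by integration of the gradient along one random parabola. The inequality is false as originally printed. We prove it in corrected form, with explicit constants and at every confidence level, and show by examples that each correction is needed.
\end{abstract}

\section{Introduction}
The optimal value of a random optimisation problem is a basic object of concentration theory; see \citet{M} for its role in statistics. For a smooth random field $G(X,\theta)$, $\theta\in\Theta\subseteq\R^p$, whose mean is concave and maximal at $\theta^*$, Theorem~3.1 of \citet{BS} asserts that
\begin{equation}\label{printed}
\P\Bigl(\sup_{\theta\in\Theta}G(X,\theta)>G(X,\theta^*)+\lambda_0\dimA/2+c\lambda_0(\vA\sqrt x+x)\Bigr)\le e^{-x}
\end{equation}
for all $x>0$ with $\eps\sqrt{x+3p}<1$. Here $\eps$ is a small parameter, $\dimA,\vA,\lambda_0$ are spectral characteristics defined in Section~\ref{Smain}, and $c$ depends only on four constants $\nu_0,b^*,\delta_0,\omega_0$ from the assumptions. We call that paper BS. All references to it concern the arXiv version.

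The proof in BS brackets the field between two quadratic processes. It relies on a majorizing measure bound, on versions of that bound for processes with drift, and on multiscale upper functions, all imported from \citet{S}. The standard alternative for such problems is Dudley's inequality combined with peeling, as used recently by \citet{ZEI}. That route also rests on chaining.

In this note all of that machinery is replaced by Lemma~\ref{Lmax}, which is proved with Jensen's inequality and two elementary integrals. No nets, entropy bounds or results on empirical processes are used.

The statement itself has to be amended, because \eqref{printed} is false in the stated generality. The factor $\lambda_0$ must be replaced by $\max(\lambda_0,\nu_0^2)$. A remainder of order $\eps p^{3/2}$, present in the proof in BS but absent from \eqref{printed}, must be kept. Two size conditions used in that proof must also be accounted for. Theorem~\ref{Tmain} gives a bound for all $x>0$ without any size conditions. Corollary~\ref{Cmain} deduces the amended form of \eqref{printed} on the whole original range of $x$. The counterexamples are in the Appendix and play no part in the proof.

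The ingredients have well-known ancestors. Exponential bounds for smooth fields were derived from Sobolev embeddings by \citet{Y}. Averaging a gradient over a family of paths is the classical route to the Morrey and Poincar\'e inequalities; see \citet[Chapter~7]{GT}. Controlling a whole sample path by one exponential integral is the idea of \citet{GRR}. Lemma~\ref{Lmax} is a version of these arguments with the right dependence on $p$ on every convex set. Peeling is standard. Lemma~\ref{Lquad} follows \citet{HKZ}, and the use of conditional expectations to obtain tail bounds is borrowed from \citet[Chapter~2]{M}.

\section{Main setup}
Let $\Theta\subseteq\R^p$ be convex, with an interior point $\theta^*$. Suppose that $G(X,\theta)$ and $M(\theta)\eqdef\E G(X,\theta)$ are continuously differentiable in $\theta$. Given symmetric positive definite matrices $V_0$ and $D_0$, put
\[
\zeta(\theta)\eqdef G(X,\theta)-M(\theta),\qquad
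\Theta_0(r)\eqdef\{\theta\in\Theta:\|V_0(\theta-\theta^*)\|\le r\}.
\]
The assumptions involve positive constants $b,\delta_0,\omega_0,\nu_0,\eps,r_0,\gm$. The last two may be infinite. Two conditions concern the mean.
\begin{description}
\item[$\boldsymbol{(Mr)}$] \emph{For all $\theta\in\Theta$,}
\[
M(\theta)-M(\theta^*)\le-b\,\|V_0(\theta-\theta^*)\|^2 .
\]
\item[$\boldsymbol{(M_0)}$] \emph{For all $0<r\le r_0$ and $\theta\in\Theta_0(r)$,}
\[
M(\theta)-M(\theta^*)\le-(1-\delta_0\eps r)\,\|D_0(\theta-\theta^*)\|^2/2 .
\]
\end{description}
The other two concern the gradient of the centred field.
\begin{description}
\item[$\boldsymbol{(ED)}$] \emph{For all $0<r\le r_0$, $\theta\in\Theta_0(r)$, $\gamma\ne0$ and $|\lambda|\le\gm$,}
\[
\log\E\exp\biggl\{\lambda\,\frac{\gamma^\top\{\nabla\zeta(\theta)-\nabla\zeta(\theta^*)\}}{\omega_0\eps r\,\|V_0\gamma\|}\biggr\}\le\nu_0^2\lambda^2/2 .
\]
\item[$\boldsymbol{(Er)}$] \emph{For all $\theta\in\Theta$, $\gamma\ne0$ and $\lambda>0$,}
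\[
\log\E\exp\biggl\{\lambda\,\frac{\gamma^\top\nabla\zeta(\theta)}{\|V_0\gamma\|}\biggr\}\le\nu_0^2\lambda^2/2 .
\]
\end{description}

\paragraph{Discussion}
Conditions $(ED)$ and $(Er)$ are those of BS. Conditions $(Mr)$ and $(M_0)$ are the inequalities that BS draw from their assumptions $(GC)$ and $(VI)$ in order to introduce $b^*$ and $\delta_0$. We need nothing else from those two assumptions.

More precisely, $(M_0)$ is one half of their display (2.2), with $D_0^2=-\nabla^2M(\theta^*)$. Condition $(Mr)$ is their display (2.3), with $b$ in the role of $b^*$ and with the norm used in their Lemma~4.1. The bound $\nabla^2M\preceq-D^*$ in $(GC)$ is printed only outside a ball, but BS use it globally. Read in that way, it gives $(Mr)$ with $b=\lambda_{\min}(D^*)/\{2\lambda_{\max}(V_0^2)\}$ by Taylor's formula; the factor $1/2$ is missing in their (2.3). Convexity of $\Theta$ is implicit in this use of Taylor's formula.

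\section{Main result}\label{Smain}
As in BS, let $\BB\eqdef D_0^{-1}V_0^2D_0^{-1}$ and
\[
\dimA\eqdef\tr\BB,\qquad \vA^2\eqdef2\tr(\BB^2),\qquad \lambda_0\eqdef\lambda_{\max}(\BB).
\]
The remainder is described by
\[
r(x)\eqdef\frac{6\nu_0\sqrt{x+3p}}{b},\qquad
\varkappa\eqdef(\delta_0+\omega_0)\eps+\frac1{r_0}+\frac{b}{6\nu_0^2\gm},\qquad
\err(x)\eqdef\varkappa\,b\,r(x)^3 .
\]

\begin{theorem}\label{Tmain}
Suppose $(Mr)$, $(M_0)$, $(ED)$ and $(Er)$. Then for every $x>0$
\[
\P\Bigl(\sup_{\theta\in\Theta}G(X,\theta)>G(X,\theta^*)
+\nu_0^2\bigl(\dimA/2+\vA\sqrt{x/2}+\lambda_0x\bigr)+3\err(x)\Bigr)\le e^{-x}.
\]
\end{theorem}

\paragraph{Application (the original form of the inequality)}
The proof in BS needs $r(x)\le r_0$ in their Lemma~4.1. It also needs $1+\sqrt{x+3p}\le\nu_0\gm$, because their Proposition~4.2 uses the first case of their formula (5.4). For these to hold throughout the range $\eps\sqrt{x+3p}<1$, one must have
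\begin{equation}\label{size}
r_0\ge\frac{6\nu_0}{b\,\eps},\qquad \gm\ge\frac1{\nu_0\eps}.
\end{equation}

\begin{corollary}\label{Cmain}
Suppose in addition \eqref{size}, and let $\lambda_1\eqdef\max(\lambda_0,\nu_0^2)$. There is a constant $c$, depending only on $\nu_0,b,\delta_0,\omega_0$, such that
\begin{equation}\label{amended}
\P\Bigl(\sup_{\theta\in\Theta}G(X,\theta)>G(X,\theta^*)+\lambda_1\dimA/2
+c\lambda_1\bigl(\vA\sqrt x+x+\eps p^{3/2}\bigr)\Bigr)\le e^{-x}
\end{equation}
for all $x>0$ with $\eps\sqrt{x+3p}<1$. In particular, \eqref{printed} holds as printed, with constant $2c$, if also $\nu_0^2\le\lambda_0$ and $\eps p^{3/2}\le\vA\sqrt x+x$.
\end{corollary}

\begin{proof}
By \eqref{size}, $\varkappa\le\{\delta_0+\omega_0+b/(3\nu_0)\}\eps$. Since $\eps\sqrt x<1$,
\[
\eps(x+3p)^{3/2}\le\sqrt2\,\eps\bigl\{x^{3/2}+(3p)^{3/2}\bigr\}\le8\bigl(x+\eps p^{3/2}\bigr).
\]
Insert both bounds into Theorem~\ref{Tmain}.
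\end{proof}

\section{Proof of the main result}
We use a maximal inequality and a bound for a quadratic form. Both are proved in Section~\ref{Saux}.

\begin{proof}[Proof of Theorem~\ref{Tmain}]
Take $V_0(\theta-\theta^*)$ as the new parameter and subtract $G(X,\theta^*)$ from the field. This replaces $D_0^2$ by $V_0^{-1}D_0^2V_0^{-1}$, and it preserves the assumptions and the spectrum of $\BB$. So we may assume that $\theta^*=0$, $V_0=I$ and $M(0)=\zeta(0)=0$. Put
\[
S\eqdef\sup_{\theta\in\Theta}G(X,\theta),\qquad
\xi\eqdef D_0^{-1}\nabla\zeta(0),\qquad
\Delta\eqdef S-\|\xi\|^2/2 .
\]
We first show that
\begin{equation}\label{key}
\P\bigl(\Delta>\err(y)\bigr)\le2e^{-y},\qquad y>0 .
\end{equation}
Fix $y$ and write $z=y+3p$ and $r=r(y)$. Lemma~\ref{Lmax} will always be applied with $\lambda=\sqrt z/\nu_0$, so that $\nu_0^2\lambda^2=z$ and $\lambda br=6z$.

\emph{Localisation.} Let $\rho_k=(3/2)^kr$ for $k\ge0$. By $(Er)$, Lemma~\ref{Lmax} applies to $\zeta$ on $\Theta_0(\rho_{k+1})$. Since $(3/2)^{k+1}\ge3/2+3k/4$ and $z\ge3$, it gives
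\begin{equation}\label{bad1}
\P\Bigl(\sup_{\Theta_0(\rho_{k+1})}\zeta>b\rho_k^2\Bigr)
\le\exp\bigl\{3p+z/2-(3/2)^{k+1}z\bigr\}\le e^{-y-2k}.
\end{equation}
Suppose that none of these events occurs. Then $(Mr)$ yields $G(X,\theta)\le0$ on every shell $\rho_k<\|\theta\|\le\rho_{k+1}$. As $G(X,0)=0$ and $M\le0$, we get
\begin{equation}\label{loc}
S=\sup_{\Theta_0(r)}G(X,\cdot)\le\sup_{\Theta_0(r)}\zeta\le br^2 .
\end{equation}
If $\varkappa r\ge1$, this already implies $\Delta\le\err(y)$.

\emph{Linearisation.} If $\varkappa r<1$, then $r<r_0$, $\lambda=br/(6\nu_0^2)<\gm$ and $\delta\eqdef\delta_0\eps r<1$. By $(ED)$, Lemma~\ref{Lmax} applies on $\Theta_0(r)$ to $U(\theta)=\{\zeta(\theta)-\theta^\top\nabla\zeta(0)\}/(\omega_0\eps r)$. It gives
\begin{equation}\label{bad2}
\P\Bigl(\sup_{\Theta_0(r)}U>br^2\Bigr)\le\exp\{3p+z/2-9z/4\}\le e^{-y-2}.
\end{equation}
Suppose that this event does not occur either. Then $(M_0)$ and \eqref{loc} show that, for $\theta\in\Theta_0(r)$,
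\begin{align*}
G(X,\theta)&\le\delta\,\zeta(\theta)+(1-\delta)\bigl\{\xi^\top D_0\theta-\|D_0\theta\|^2/2+\omega_0\eps r\,U(\theta)\bigr\}\\
&\le\|\xi\|^2/2+(\delta_0+\omega_0)\,\eps\,br^3 .
\end{align*}
So again $\Delta\le\err(y)$. The probabilities in \eqref{bad1} and \eqref{bad2} sum to less than $2e^{-y}$, which proves \eqref{key}.

\emph{Conclusion.} Since $\err'\le\err/2$, we have $\err'(x+s)\le\err(x)e^{s/2}/2$ for $s\ge0$. Hence, by \eqref{key},
\[
\E\bigl(\Delta-\err(x)\bigr)_+\le\int_0^\infty2e^{-x-s}\,\err'(x+s)\,ds\le2e^{-x}\err(x).
\]
Thus every event $A$ with $\P(A)\ge e^{-x}$ satisfies $\E(\Delta\mid A)\le3\err(x)$. Adding the bound of Lemma~\ref{Lquad}, we obtain
\[
\E(S\mid A)\le T\eqdef\nu_0^2\bigl(\dimA/2+\vA\sqrt{x/2}+\lambda_0x\bigr)+3\err(x).
\]
This is impossible for $A=\{S>T\}$. Therefore $\P(S>T)<e^{-x}$.
\end{proof}

\begin{remark}
If $r(y)\le r_0$, $\sqrt{y+3p}\le\nu_0\gm$ and $\delta<1$ at a given level $y$, the linearisation step applies whatever the value of $\varkappa r$. Off the events in \eqref{bad1} and \eqref{bad2} one then also has
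\[
S\le\frac{\|\xi\|^2}{2(1-\delta)}+\frac{36\nu_0^2}{b}\,\omega_0\eps r\,(y+3p).
\]
This is the form of estimate that the proof in BS reaches before the remainder is dropped.
\end{remark}

\subsection{Auxiliary results}\label{Saux}

\begin{lemma}\label{Lmax}
Let $K\subseteq\{u\in\R^p:\|u\|\le\rho\}$ be a convex set of positive volume containing $0$. Let $U$ be a continuously differentiable random field on $K$ with $U(0)=0$. Suppose that, for some $\lambda>0$,
\[
\log\E\exp\{\lambda\gamma^\top\nabla U(u)\}\le\nu_0^2\lambda^2/2,\qquad u\in K,\ \|\gamma\|\le1 .
\]
Then for every $h>0$
\[
\P\Bigl(\sup_KU>h\Bigr)\le\exp\Bigl\{3p+\frac{\nu_0^2\lambda^2}2-\frac{3\lambda h}{8\rho}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\E_w$ denote the uniform average over $w\in K$, and $\E_\gamma$ the uniform average over the unit ball. Put
\[
F(w)\eqdef\tfrac34\lambda\|\nabla U(w)\|,\qquad J\eqdef\E_w\,e^{F(w)} .
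\]
For $v\ne0$, the unit ball contains the ball of radius $1/4$ centred at $3v/(4\|v\|)$. Jensen's inequality on the smaller ball gives $\E_\gamma e^{\gamma^\top v}\ge4^{-p}e^{3\|v\|/4}$, which is also true for $v=0$. Taking $v=\lambda\nabla U(w)$ and using Fubini's theorem, we get
\begin{equation}\label{EJ}
\E J\le4^p\,e^{\nu_0^2\lambda^2/2}.
\end{equation}

Now fix a realisation of $U$ and a point $u\in K$. For $w\in K$, join $0$ to $u$ by the parabola
\[
Y_t=a(t)\,w+t^2u,\qquad a(t)=2t(1-t),\qquad 0\le t\le1 .
\]
It stays in $K$, since $Y_t$ is a convex combination of $0$, $w$ and $u$. Its speed is at most $\rho(|a'(t)|+2t)$. If $w$ is uniform on $K$ and $0<t<1$, then $Y_t$ is uniform on a subset of $K$ of relative volume $a(t)^p$. By Jensen's inequality,
\[
\E_wF(Y_t)\le\log\E_w\,e^{F(Y_t)}\le\log J-p\log a(t).
\]
Integrate $\nabla U$ along the parabola and average over $w$:
\[
\tfrac34\lambda\,U(u)\le\rho\int_0^1\bigl(|a'(t)|+2t\bigr)\bigl\{\log J-p\log a(t)\bigr\}\,dt=\rho\,(2\log J+3p).
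\]
Here we used $\int_0^1(|a'|+2t)\,dt=2$ and
\[
-\int_0^1|a'|\log a\,dt=1+\log2,\qquad -\int_0^12t\log a\,dt=2-\log2 .
\]
Since $J$ does not depend on $u$, it follows that
\[
\exp\Bigl\{\frac{3\lambda}{8\rho}\sup_KU\Bigr\}\le e^{3p/2}J .
\]
Markov's inequality, \eqref{EJ} and $3/2+\log4<3$ finish the proof.
\end{proof}

\begin{lemma}\label{Lquad}
Suppose $(Er)$, and let $\xi=D_0^{-1}\nabla\zeta(\theta^*)$. If $x>0$ and $\P(A)\ge e^{-x}$, then
\[
\E\bigl(\|\xi\|^2/2\mid A\bigr)\le\nu_0^2\bigl(\dimA/2+\vA\sqrt{x/2}+\lambda_0x\bigr).
\]
\end{lemma}

\begin{proof}
By $(Er)$, $\E\exp(\gamma^\top\xi/\nu_0)\le\exp(\gamma^\top\BB\gamma/2)$ for all $\gamma$. Let $Q=\|\xi\|^2/(2\nu_0^2)$, and let $N$ be an independent standard Gaussian vector. For $0<\mu<1/\lambda_0$,
\[
\E e^{\mu Q}=\E\exp\bigl(\sqrt\mu\,N^\top\xi/\nu_0\bigr)
\le\E\exp\bigl(\mu N^\top\BB N/2\bigr)=\det(I-\mu\BB)^{-1/2}.
\]
Use Jensen's inequality, and then apply $-\log(1-s)\le s+s^2/\{2(1-s)\}$ to the eigenvalues of $\mu\BB$:
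\[
\E(Q\mid A)\le\frac{x+\log\E e^{\mu Q}}\mu\le\frac x\mu+\frac{\dimA}2+\frac{\mu\vA^2}{8(1-\mu\lambda_0)} .
\]
The choice $1/\mu=\lambda_0+\vA/\sqrt{8x}$ gives the claim.
\end{proof}

\section{Appendix}
The following examples show that each difference between \eqref{printed} and Corollary~\ref{Cmain} is needed. Throughout, $\Theta=\R^p$, $\theta^*=0$, $V_0=\eps^{-1}I$ and $u=\theta/\eps$. The vector $N$ is standard Gaussian, $S=\sup G$, and $p\to\infty$. Every field vanishes at $0$. Every field also satisfies $(GC)$, $(VI)$, (2.2) and (2.3) of BS, with a global bound on the Hessian. The constants $\nu_0,b,\delta_0,\omega_0$ do not depend on $p$, so $c$ may not depend on $p$ either.

\subsection{The leading term}
Fix $\nu_0\ge1$ and $\lambda_0>0$, and take $\eps=p^{-2}$. Let $\eta$ be a Bernoulli variable with mean $\nu_0^{-2}$, independent of $N$. Put
\[
G=\nu_0\,\eta\,N^\top u-\|u\|^2/(2\lambda_0).
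\]
The gradient $\nabla_\theta\zeta$ has covariance $V_0^2$ and satisfies $(Er)$. It is constant in $\theta$, so $(ED)$ holds for any $\omega_0,r_0,\gm$. Here $\BB=\lambda_0I$, $\dimA=\lambda_0p$ and $\vA=\lambda_0\sqrt{2p}$. On the event $\{\eta=1\}$,
\[
S=\nu_0^2\lambda_0\|N\|^2/2=\nu_0^2\,\dimA/2+O_{\P}(\sqrt p).
\]
Fixing $x>2\log\nu_0$, we see that the coefficient of $\dimA$ in Theorem~\ref{Tmain} cannot be lowered. In particular, \eqref{printed} fails for large $p$ whenever $\lambda_0<\nu_0^2$.

\subsection{The remainder}
This example is a variant of the cubic perturbation in \citet[Section~2.2]{A}. Let $\eps\le1/(2\sqrt p)$ and $\alpha=\eps\sqrt p/4\le1/8$. Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Put
\[
G=N^\top u-f(\|u\|),\qquad f''(t)=1-\alpha\chi(t/\sqrt p),\qquad f(0)=f'(0)=0 .
\]
At $\|u\|=t$, the Hessian of $f(\|u\|)$ has eigenvalues $f''(t)$ and $f'(t)/t$, both in $[7/8,1]$. Moreover $f(t)=t^2/2$ for $t\le\sqrt p/4$, and $0\le1-2f(t)/t^2\le\alpha\le\eps t$ for larger $t$. So the assumptions hold with $\BB=I$, $\nu_0=\delta_0=\omega_0=1$, $b=1/4$ and any $r_0,\gm$. Evaluating at $u=N$ gives
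\[
S\ge\frac{\|N\|^2}2+\frac\alpha2\Bigl(\|N\|-\frac{\sqrt p}2\Bigr)_+^2
=\frac p2+O_{\P}(\sqrt p)+\bigl(1+o_{\P}(1)\bigr)\frac{\eps p^{3/2}}{32}.
\]
The value $x=1$ is admissible for $p\ge2$, and the threshold in \eqref{printed} is then $p/2+O(\sqrt p)$. If $\eps p\to\infty$, the probability in \eqref{printed} tends to $1$. Hence the term $\eps p^{3/2}$ in \eqref{amended} is needed and has the right order, even when $\nu_0=\lambda_0=1$.

\subsection{The size conditions}
Let $\eps=p^{-2}$. For $s>0$, take a smooth odd function $\psi$ with $0\le\psi'\le1$, $\psi=0$ on $[0,s]$ and $\psi=s$ on $[3s,\infty)$. Let $m=\E\{(1-|N_1|)\psi(|N_1|)\}$. By dominated convergence, $m/s\to1-\sqrt{2/\pi}>0$ as $s\to0$. Fix $s<1$ with $m>0$. For an independent Bernoulli variable $\eta$ with mean $q$, put
\[
G=N^\top u-\|u\|^2/2+\eta\sum_{i=1}^p(\sign N_i-N_i)\,\psi(u_i).
\]
Given $\eta$, the coordinates of $\nabla_u\zeta$ are independent convex combinations of $N_i$ and $\sign N_i$. So $(Er)$ holds with $\nu_0=1$, and $\BB=I$. On $\{\eta=1\}$, evaluation at $u=N$ gives
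\begin{equation}\label{low}
S\ge p/2+mp+O_{\P}(\sqrt p).
\end{equation}

First take $q=1$. The gradient of $\zeta$ is constant on $\Theta_0(s)$, so $(ED)$ holds with $r_0=s$, $\omega_0=1$ and any $\gm$. By \eqref{low}, the bound \eqref{amended} fails at $x=1$ for large $p$.

Next take $q=(\eps s)^2/8$. For $\|\gamma\|=1$ and $|t|\le1/2$, the Cauchy--Schwarz inequality on $\{\eta=1\}$ gives
\[
\E\exp\bigl[t\gamma^\top\{\nabla_u\zeta(u)-\nabla_u\zeta(0)\}\bigr]\le1+q\bigl(e^{2t^2}-1\bigr)\le e^{4qt^2}.
\]
Setting $t=\lambda/(\eps r)$ for $r>s$ shows that $(ED)$ holds with $\gm=\eps s/2$, $\omega_0=1$ and any $r_0$. At $x=\log(2/q)=O(\log p)$, the probability in \eqref{amended} is at least $(1-o(1))q$ by \eqref{low}, whereas $e^{-x}=q/2$. Thus neither condition in \eqref{size} can simply be omitted.

\end{document}
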